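# An O(log n)-Approximation Algorithm for Feedback Arc Set and the Minimum Constraint Satisfaction Problem over the Point Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Min-PA, we are given weighted constraints of the forms $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$ on $n$ variables, and we seek an integer assignment that minimizes the weight of the violated constraints. Feedback Arc Set, Directed Feedback Vertex Set and symmetric multicut are all expressible in this way. The best approximation ratio known for these problems in terms of $n$ is $O(\log n\log\log n)$, and it goes back to a 1995 theorem of Seymour.

We give a randomized polynomial-time $O(\log n)$-approximation algorithm for Min-PA, and hence for each of these problems. The algorithm repeatedly converts partitions of small entropy into ordered partitions of small cost. It is analyzed directly against an optimal assignment, so the integrality gap of the standard linear program is not improved.

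**1998 ACM Subject Classification** G.2.2 Graph Theory

**Keywords and phrases** Point Algebra, Feedback Arc Set, Symmetric Multicut, Approximation Algorithms

## 1 Introduction

The point algebra of Vilain and Kautz [20] describes events by saying which ones precede, coincide with, or differ from each other. Consistency of such a description can be tested in polynomial time. When it is inconsistent, we would like to repair it by discarding constraints of minimum total weight. This problem is called Min-PA. If all constraints have the form $(x<y)$, it is Feedback Arc Set.

Iwata and Yoshida [12] approximated Min-PA within $O(\log n\log\log n)$. This matches the ratio for Feedback Arc Set due to Seymour [18] and Even et al. [7]. To our knowledge, neither ratio has been improved for general instances. In contrast, the undirected special cases Multicut and Correlation Clustering have $O(\log n)$-approximation algorithms [5, 9]. We show that this ratio is achievable for the whole point algebra.

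▶ **Theorem 1.** *There is a randomized polynomial-time algorithm that, given a weighted instance of Min-PA on $n$ variables, outputs an $O(\log n)$-approximate solution with probability at least $1-2^{-n}$.*

▶ **Corollary 2.** *The weighted versions of Feedback Arc Set, Directed Feedback Vertex Set, their subset variants, and symmetric multicut have randomized polynomial-time $O(\log n)$-approximation algorithms.*

The constant in the ratio is very large, and we have not tried to optimize it.

Splitting $n$ variables into singletons produces at most $\log n$ bits of entropy. Roughly speaking, Seymour's method pays $O(\log\log n)$ times the optimum for each bit, and we want to pay a constant times the optimum. We use three ideas.

First, we give a rounding procedure that turns an arbitrary partition into a random ordered partition whose cost is proportional to the entropy of the input. The output approximately retains the information that the input had about *every* cheap directed cut. If the output has a constant fraction of the entropy of the input, then its cost per bit is small. Otherwise the entropy has dropped by a constant factor, and we can round again. Starting from singletons, this gives $O(\log\log n)$ levels. Adding up the errors of the levels would bring back the factor $\log\log n$.

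Next, we prevent the errors from adding up. Each level calls the previous one a constant number of times, on successively finer partitions. A martingale argument shows that these repetitions restore the lost information, provided that the constraints violated by the optimum do not concentrate on a few parts.

Finally, we deal with concentration by allowing the algorithm to abandon variables at a price. We analyze the subset on which the algorithm performs worst relative to a potential function. On that subset, significant concentration would yield an even worse subset. Reweighting the prices then turns partial solutions into a complete one.

### 1.1 Related Works

Leighton and Rao [15] obtained the ratio $O(\log^2 n)$ for Feedback Arc Set. Seymour [18] bounded the integrality gap of the cycle-covering LP by $O(\log\tau\log\log\tau)$, where $\tau$ is the unweighted fractional optimum. Even et al. [7] gave algorithmic and weighted versions. For symmetric multicut with $k$ terminal pairs, Klein et al. [13] obtained $O(\log^2k)$, and Even et al. [6] obtained $O(\log k\log\log k)$. These bounds remain better than ours when $\tau$ or $k$ is small.

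The factor $\log\log n$ also appears in the known bounds for the roundtrip flow-cut gap (see [1]) and for directed low-diameter decompositions. Bringmann et al. [2] relate it to lopsided expansion, which, like our analysis, compares the cost of a cut with its entropy. Our result does not improve these bounds.

Under the unique games conjecture, Feedback Arc Set is NP-hard to approximate within any constant [11]. A recent preprint [16] gives unconditional NP-hardness of every constant ratio for Directed Feedback Vertex Set. The parameterized complexity of Min-PA is studied in [17].

We borrow several techniques. The removal of level sets in Lemma 4 follows the rounding schemes of Kleinberg and Tardos [14] and Călinescu et al. [3]. Computing a distribution by running the ellipsoid method on a dual program follows Carr and Vempala [4]. The reweighting in Section 5 is boosting [8].

### 1.2 Organization

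Section 2 fixes notation, and Section 3 describes the rounding procedure. Section 4 treats the version of Min-PA in which variables may be abandoned. Theorem 1 and Corollary 2 are proved in Section 5.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $z^+$ for $\max\{z,0\}$. The expression $[\cdot]$ is the indicator of the condition inside.

**Min-PA**
**Input:** A set $V$ of $n\ge2$ variables, and constraints of the forms $(u<v)$, $(u\le v)$, $(u\ne v)$, $(u=v)$ on pairs of distinct variables. Each constraint $e$ has a positive integer weight $w_e$.
**Output:** An assignment $f:V\to\mathbb Z$ for which the violated constraints have minimum total weight.

We denote this minimum by $\mathrm{opt}$, and we set $K=\lceil\log n\rceil$. As in [12], we replace $(u=v)$ by $(u\le v)$ and $(v\le u)$, and $(u<v)$ by $(u\le v)$ and $(u\ne v)$, keeping the weights. The violated weight of every assignment stays the same. We regard $(u\le v)$ as a directed edge $(u,v)$, and write $w(X,Y)$ for the weight of the edges from $X$ to $Y$.

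An *ordered partition* of a nonempty set $P\subseteq V$ is a sequence of disjoint nonempty parts with union $P$. Its *cost* is the weight of the edges that go from a later part to an earlier part. The partition with a single part is written $(P)$.

Each variable will have a positive rational *price* $\mu(v)$, and $\mu(P)=\sum_{v\in P}\mu(v)$. A *random part* of a partition $\mathcal Q$ of $P$ is a part $Q$ chosen with probability $\mu(Q)/\mu(P)$. The *entropy* of $\mathcal Q$ is
$$H(\mathcal Q)=\sum_{Q\in\mathcal Q}\mu(Q)\log\frac{\mu(P)}{\mu(Q)}.$$
We have $0\le H(\mathcal Q)\le K\mu(P)$.

Cost and entropy are *additive*: replacing a part $Q$ by an ordered partition $\mathcal B$ of $Q$ increases them by $\mathrm{cost}(\mathcal B)$ and $H(\mathcal B)$, respectively. In particular, if $\mathrm{Ent}(P)$ is the entropy of the partition of $P$ into singletons, then
$$\mathrm{Ent}(P)=H(\mathcal Q)+\sum_{Q\in\mathcal Q}\mathrm{Ent}(Q).\tag{1}$$

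## 3 Rounding a Partition

In this section, we fix a partition $\mathcal A=\{A_1,\dots,A_r\}$ of a set $P$ and consider only edges inside $P$. A *labeled partition* $\mathcal B$ is an ordered partition of $P$ in which every part has a label from $\{1,\dots,r\}$. Labels may be repeated or unused. We write $B_i$ for the union of the parts labeled $i$. Our goal is the following lemma.

▶ **Lemma 3.** *Given $\mathcal A$ and a rational $\psi>0$, we can compute in polynomial time a distribution over labeled partitions $\mathcal B$ such that*

*(a) $\mathbf E\,\mathrm{cost}(\mathcal B)\le\psi H(\mathcal A)$,*

*(b) $\mathbf E\,\mu(B_i)=\mu(A_i)$ for every $i$, and*

*(c) $\mathbf E\big[\mu(B_i\cap S)+\frac1\psi w(B_i\cap S,P\setminus S)\big]\ge\mu(A_i\cap S)$ for every $i$ and every $S\subseteq P$.*

We use an LP whose variables are a probability distribution $\pi$ over labeled partitions and a flow $f_i$ for each label. Let $p_i(v)=\sum_{\mathcal B:v\in B_i}\pi_{\mathcal B}$.
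$$\begin{aligned}
\text{minimize}\quad&\frac1\psi\sum_{\mathcal B}\pi_{\mathcal B}\,\mathrm{cost}(\mathcal B),\\
\text{subject to}\quad&\sum_{e\text{ leaving }v}f_i(e)-\sum_{e\text{ entering }v}f_i(e)=\mu(v)\big([v\in A_i]-p_i(v)\big)&&(\forall i,v),\\
&0\le f_i(e)\le w_e\,p_i(u)/\psi&&(\forall i,\ e=(u,v)).
\end{aligned}\tag{2}$$

Let $\alpha(v)$ be the index with $v\in A_{\alpha(v)}$, and let $\lambda(v)$ be the label of $v$ in $\mathcal B$. The dual of (2) has variables $t$, $g_i(v)$ and $\ell_i(e)$. It maximizes $t$ subject to
$$\ell_i(e)\ge\big(g_i(u)-g_i(v)\big)^+\qquad(\forall i,\ e=(u,v))\tag{3}$$
and $t\le F(\mathcal B)$ for every labeled partition $\mathcal B$, where
$$F(\mathcal B)=\frac1\psi\Big(\mathrm{cost}(\mathcal B)-\sum_{e=(u,v)}w_e\,\ell_{\lambda(u)}(e)\Big)+\sum_{v\in P}\mu(v)\big(g_{\alpha(v)}(v)-g_{\lambda(v)}(v)\big).$$

Put $q_i=\mu(A_i)/\mu(P)$. The next lemma serves as a separation oracle.

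▶ **Lemma 4.** *Given rational $g,\ell$ satisfying (3) and rationals $h_i\ge\ln(1/q_i)$, we can find in polynomial time a labeled partition $\mathcal B$ with $F(\mathcal B)\le\sum_i\mu(A_i)h_i$.*

**Proof.** We construct the parts from last to first. Let $U$ be the set of variables not yet placed. For a label $i$ and a real $\theta$, consider the level set $B=\{v\in U: g_i(v)\ge\theta\}$. Its *score* is
$$\frac1\psi\sum_{e=(u,v):\,u\in B}w_e\big([v\in U\setminus B]-\ell_i(e)\big)+\sum_{v\in B}\mu(v)\big(g_{\alpha(v)}(v)-h_{\alpha(v)}-g_i(v)\big).$$
We claim that some nonempty level set has score at most zero. To see this, integrate the score against $q_i\exp(\theta)\,d\theta$ over the real line, and sum over $i$.

For each $i$, an edge $e=(u,v)$ with $u\in U$ contributes at most $q_iw_e/\psi$ times
$$\big(\exp g_i(u)-\exp g_i(v)\big)^+-\ell_i(e)\exp g_i(u).$$
This is nonpositive by (3) and $1-\exp(-z)\le z$.

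For a variable $v\in U$, let $Z=\sum_iq_i\exp g_i(v)$. Since $\ln Z\ge g_{\alpha(v)}(v)-h_{\alpha(v)}$, its contribution is at most $\mu(v)$ times
$$Z\ln Z-\sum_iq_i\,g_i(v)\exp g_i(v).$$
This is nonpositive by the convexity of $z\ln z$. Empty sets have score zero, so the claim follows.

There are at most $rn$ pairs of a label and a nonempty level set, and their scores are rational. We choose one of nonpositive score, place it after $U\setminus B$ with label $i$, and continue with $U\setminus B$. The chosen scores add up to $F(\mathcal B)-\sum_i\mu(A_i)h_i$. ◀

**Proof of Lemma 3.** If $r=1$, we output $(P)$. Otherwise $\ln(1/q_i)<\log(1/q_i)$ for every $i$. Hence we can compute rationals $h_i\ge\ln(1/q_i)$ and $t_0$ with $\sum_i\mu(A_i)h_i<t_0\le H(\mathcal A)$.

Add the constraint $t\ge t_0$ to the dual. By Lemma 4, we can find a violated constraint at every rational point. All constraints have polynomial encoding length, so the ellipsoid method [10] finds an infeasible subsystem in polynomial time. The dual restricted to the labeled partitions in this subsystem is feasible without $t\ge t_0$, and its optimum is less than $t_0$. By duality, (2) restricted to these partitions has a solution of value less than $t_0$, and we compute it.

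This gives (a). Summing the flow equations over $P$ gives (b). Summing them over $S$ and using the capacity constraints gives (c). ◀

## 4 Approximation Algorithm for Partial Min-PA

In this section, we study the following problem.

**Partial Min-PA**
**Input:** An instance of Min-PA and prices $\mu$.
**Output:** An ordered partition of $V$ in which each part is marked *settled* or *abandoned*. Its *value* is the sum of its cost, the weight of the $(\ne)$-constraints inside settled parts, and the price of the abandoned parts.

All variables in a settled part will receive the same integer. We prove the following theorem, in which $\mathrm{opt}$ still denotes the optimum of Min-PA.

▶ **Theorem 5.** *There are an absolute constant $\Gamma$ and a randomized algorithm for Partial Min-PA, running in expected polynomial time, whose output has expected value at most $\Gamma K\cdot\mathrm{opt}+\mu(V)/5$.*

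### 4.1 The Algorithm

We set
$$k=540,\qquad c=4k,\qquad\rho=c^{-2},\qquad\psi=\frac{\rho}{40kK}.$$
Let $L$ be the least integer with $\rho^LK<1/2000$, and let
$$\eta=c^{-L}/100,\qquad D=200(L+1)c^L.$$
Then $L=O(\log\log n)$, $c^L=O(\sqrt{\log n})$ and $D=O(\sqrt{\log n}\,\log\log n)$. The algorithm consists of five procedures.

**Round$(\mathcal Q,\mathcal A)$.** Here $\mathcal Q$ is an ordered partition and $\mathcal A$ refines it. We treat each part $Q$ of $\mathcal Q$ independently, using the parts of $\mathcal A$ inside $Q$. With probability $1/2$, we replace $Q$ by a sample from Lemma 3. Otherwise, we do the same with all edges reversed, and then reverse the order of the sampled parts. In either case, Lemma 3(a) bounds the expected cost added.

**Refine$_l(\mathcal Q)$.** If $l=0$, split every part into singletons. If $l\ge1$, perform $k$ *rounds* of
$$\mathcal A\leftarrow\mathrm{Refine}_{l-1}(\mathcal Q),\qquad\mathcal Q\leftarrow\mathrm{Round}(\mathcal Q,\mathcal A),$$
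and return $\mathcal Q$. Different parts of the input are processed independently. We write $\mathrm{Refine}_l(P)$ when the input is $(P)$.

**Greedy$(P)$.** Call an ordered partition $\mathcal B$ *cheap* if $\mathrm{cost}(\mathcal B)<H(\mathcal B)/(10K)$. To *test* a set $Q$, run $\mathrm{Refine}_L(Q)$ independently $2(K+2)\rho^{-L}$ times. Inspect the outputs of all invocations of Refine in these runs, including the recursive ones. Each is an ordered partition of $Q$.

Starting from $(P)$, repeatedly test an untested part, and replace it by a cheap partition if one is found. A cheap partition has at least two parts, so there are fewer than $2n$ tests. By additivity, the final partition $\mathcal Q$ satisfies $\mathrm{cost}(\mathcal Q)\le H(\mathcal Q)/(10K)$.

**Core$(P)$.** Solve the following LP, where the sums in the objective range over the constraints inside $P$:
$$\begin{aligned}
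\text{minimize}\quad&\sum_{e=(u\le v)}w_e\big((z_v-z_u)^++(z'_u-z'_v)^+\big)+\sum_{e=(u\ne v)}w_e\,(1-z_u-z'_u-z_v-z'_v)^+,\\
\text{subject to}\quad&\sum_{v\in P}\mu(v)(z_v+z'_v)\le\mu(P)/20,\qquad z,z'\ge0.
\end{aligned}\tag{4}$$
For $\theta\in[\frac1{10},\frac15]$, let $X=\{v:z_v\ge\theta\}$, $Y=\{v:z'_v\ge\theta\}\setminus X$ and $Z=P\setminus(X\cup Y)$. Choose $\theta$ to minimize the cost of $(X,Z,Y)$ plus the weight of the $(\ne)$-constraints inside $Z$. Return $(X,Z,Y)$, omitting empty parts.

**Solve$_d(P)$.** If $d=0$, return the better of settling $P$ and abandoning $P$. If $d\ge1$, generate the following *candidate* partitions of $P$:

- for $1\le l\le L$ and $0\le t\le k$, the partition after $t$ rounds of a run of $\mathrm{Refine}_l(P)$;
- the outputs of $\mathrm{Greedy}(P)$ and $\mathrm{Core}(P)$.

For each candidate, run $\mathrm{Solve}_{d-1}$ on every part and concatenate the results. Return the solution of least value.

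The algorithm outputs $\mathrm{Solve}_D(V)$. Each candidate is a partition, so the number of calls to Solve is
$$O\big(n\,((k+1)L+2)^D\big)=n^{1+o(1)}.$$
A run of $\mathrm{Refine}_L$ contains $O(k^L)=O(\sqrt{\log n})$ invocations. Thus the running time is polynomial. It is an expectation only because we sample exactly from rational distributions.

### 4.2 Slack

Fix an optimal assignment $f^*$. Let $x(v)$ be the weight of the constraints that contain $v$ and are violated by $f^*$, and let $x(P)=\sum_{v\in P}x(v)$. Then $x(V)=2\,\mathrm{opt}$.

For every nonempty $P\subseteq V$, let $\mathrm{val}_d(P)$ be the expected value of $\mathrm{Solve}_d(P)$. Since $(P)$ is a candidate, $\mathrm{val}_d(P)$ is nonincreasing in $d$ and is at most $\mu(P)$. Define
$$\Phi(P)=\frac{15\,x(P)}{\psi}+\frac{\mathrm{Ent}(P)}{10K},\qquad s_d=\min_{\emptyset\ne P\subseteq V}\frac{\Phi(P)-\mathrm{val}_d(P)}{\mu(P)}.$$
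The sequence $s_d$ is nondecreasing, and $s_0\ge-1$.

▶ **Lemma 6.** *If $s_d<-1/10$, then $s_{d+L+1}\ge s_d+\eta/2$.*

**Proof of Theorem 5.** Lemma 6 and the choice of $D$ give $s_D\ge-1/10$. Hence
$$\mathrm{val}_D(V)\le\Phi(V)+\frac{\mu(V)}{10}\le\frac{30\,\mathrm{opt}}{\psi}+\frac{\mu(V)}5.$$
We can take $\Gamma=1200k/\rho$. ◀

The rest of this section proves Lemma 6. Fix $d$ with $s_d<-1/10$. For $l\ge0$, define the *slack* and the *load* of $P$ by
$$\sigma_l(P)=\frac{\Phi(P)-\mathrm{val}_{d+l}(P)}{\mu(P)}-s_d,\qquad y(P)=\frac{x(P)}{\psi\,\mu(P)}.$$
The slack is nonnegative and nondecreasing in $l$. We must show that $\sigma_{L+1}(P)\ge\eta/2$ for every $P$.

We use two properties of slack. Since $\mathrm{val}_{d+l}(P)\le\mu(P)$ and $s_d<0$, it controls the load:
$$y(P)\le\frac{1+\sigma_l(P)}{15}.\tag{5}$$
Moreover, every candidate $\mathcal Q$ of $P$ satisfies
$$\mathrm{val}_{d+l}(P)\le\mathbf E\Big[\mathrm{cost}(\mathcal Q)+\sum_{Q\in\mathcal Q}\mathrm{val}_{d+l-1}(Q)\Big]$$
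for $l\ge1$. Together with (1), this gives
$$\mathbf E\Big[\sum_{Q\in\mathcal Q}\mu(Q)\,\sigma_{l-1}(Q)+\frac{H(\mathcal Q)}{10K}\Big]\le\mu(P)\,\sigma_l(P)+\mathbf E\,\mathrm{cost}(\mathcal Q).\tag{6}$$

### 4.3 Restoring Lost Information

We will follow the fraction of a part that lies above a threshold of $f^*$. Rounding may turn a fraction of $2/3$ into a fraction of $3/5$. The next lemma shows that $k$ rounds bring it back to $2/3$. It is essential that the same number $a$ appears in the assumption and the conclusion.

▶ **Lemma 7.** *Let $m_0,\dots,m_k$ be a $[0,1]$-valued martingale with respect to a filtration $(\mathcal F_t)$, with $m_0$ constant, and let $0\le a\le1/10$. Suppose that for each $t<k$ there is an $\mathcal F_t$-measurable $r_t\ge0$ such that*
$$\mathbf E\big[(m_{t+1}-\tfrac35)^+\mid\mathcal F_t\big]\ge\frac{m_t-a}{40}-r_t,\tag{7}$$
*and that (7) also holds for the martingale $1-m_t$. Then, with $R=\sum_t\mathbf E\,r_t$,*
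$$\mathbf E\,(m_k-\tfrac23)^+\ge\frac{m_0-a}{20}-R.$$

**Proof.** Let $\tau$ be the first time at which $m_t\ge3/5$. Let $I=[\tau\le40]$ and $p=\mathbf E\,I$. For $t<40$, the martingale property gives $\mathbf E\big[[\tau>t](m_t-a)\big]\ge m_0-a-p$. Hence, by (7),
$$\Pr[\tau=t+1]\ge\mathbf E\big[[\tau>t](m_{t+1}-\tfrac35)^+\big]\ge\frac{m_0-a-p}{40}-\mathbf E\,r_t.$$
Summing over $t<40$ yields
$$p\ge(m_0-a-R)/2.\tag{8}$$

Now let $\bar m_t=\min\{m_t,1-m_t\}$. If $m_t\le1/2$, then $(m_{t+1}-m_t)^2\ge\frac25(m_{t+1}-\frac35)^+$, because $(z+\frac1{10})^2\ge\frac25z$. If $m_t\ge1/2$, the same holds for $1-m_t$. In both cases,
$$\mathbf E\big[(m_{t+1}-m_t)^2\mid\mathcal F_t\big]\ge\frac{\bar m_t-a}{100}-\frac25r_t.$$
Multiply by $I$, take expectations, and sum over the 500 indices $40\le t<k$. By orthogonality of martingale increments, the left sides add up to $\mathbf E[I(m_k-m_{40})^2]\le p/4$. Thus one of these indices satisfies
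$$\mathbf E[I\bar m_t]\le ap+\frac15\Big(\frac p4+\frac25R\Big)\le\frac3{20}p+\frac2{25}R.$$
For this $t$, optional stopping gives $\mathbf E[Im_t]\ge\frac35p$. We also have $(m_t-\frac23)^+\ge\frac13m_t-\frac23\bar m_t$. By Jensen's inequality,
$$\mathbf E\,(m_k-\tfrac23)^+\ge\mathbf E\big[I(m_t-\tfrac23)^+\big]\ge\frac p5-\frac p{10}-\frac4{75}R.$$
Substituting (8) completes the proof. ◀

### 4.4 Analysis of Refine

Let $S=\{v:f^*(v)\ge\theta\}$ for an arbitrary threshold $\theta$, and write $m(P)=\mu(P\cap S)/\mu(P)$. Every edge leaving $S$ is violated by $f^*$. Let $a_l=\sum_{j=1}^lc^{-j}$, so that $a_l\le1/1000$.

▶ **Lemma 8.** *Let $0\le l\le L$ and let $P$ be nonempty. Let $\mathcal Q$ be the output of $\mathrm{Refine}_l(P)$, and let $Q$ be a random part of it. Then*
$$\mathbf E\,H(\mathcal Q)\le\big(\rho^l+20\sigma_l(P)\big)K\mu(P),\tag{9}$$
$$\mathbf E\,\big(m(Q)-\tfrac23\big)^+\ge\frac{m(P)-a_l-c^l\sigma_l(P)}{20}.\tag{10}$$
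*Inequality (10) also holds with $1-m$ in place of $m$.*

**Proof.** We use induction on $l$. For $l=0$, the entropy is at most $K\mu(P)$, and the left side of (10) equals $m(P)/3$. The case of $1-m$ is the same.

Let $l\ge1$, and let $\mathcal Q_t$ be the partition after $t$ rounds. Choose $v\in P$ with probability proportional to its price, and let $Q_t$ be the part of $\mathcal Q_t$ that contains $v$. Put
$$\zeta=\sigma_l(P)+\mathbf E\,\mathrm{cost}(\mathcal Q_k)/\mu(P).$$
Each $\mathcal Q_t$ is a candidate, and its cost is at most that of $\mathcal Q_k$. By (6),
$$\mathbf E\,\sigma_{l-1}(Q_t)\le\zeta\quad(0\le t\le k),\qquad\mathbf E\,H(\mathcal Q_k)\le10\zeta K\mu(P).\tag{11}$$
By Lemma 3(a), inequality (9) at level $l-1$, and (11),
$$\frac{\mathbf E\,\mathrm{cost}(\mathcal Q_k)}{\mu(P)}\le k\psi K\,(\rho^{l-1}+20\zeta)\le\frac{\rho^l}{40}+\frac\zeta2.$$
Therefore
$$\zeta\le2\sigma_l(P)+\rho^l/20,\tag{12}$$
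and (9) follows from (11).

To prove (10), we apply Lemma 7 to $m_t=m(Q_t)$. This is a martingale for the filtration $\mathcal F_t$ generated by $Q_0,\dots,Q_t$.

Condition on $\mathcal F_t$ and on the partition $\{A_i\}$ of $Q_t$ produced by $\mathrm{Refine}_{l-1}$. Suppose that Round does not reverse the edges in $Q_t$. Since $w(B_i\cap S,Q_t\setminus S)\le x(B_i)$, Lemma 3(b) and (c) say the following. The part $Q_{t+1}$ has label $i$ with probability $\mu(A_i)/\mu(Q_t)$, and given this label, the mean of $m(Q_{t+1})+y(Q_{t+1})$ is at least $m(A_i)$. By Jensen's inequality, under this conditioning,
$$\mathbf E\,\big(m_{t+1}+y(Q_{t+1})-\tfrac23\big)^+\ge\sum_i\frac{\mu(A_i)}{\mu(Q_t)}\big(m(A_i)-\tfrac23\big)^+.$$

The edges are left unreversed with probability $1/2$. Averaging over $\{A_i\}$ and using (10) at level $l-1$, we obtain
$$\mathbf E\big[\big(m_{t+1}+y(Q_{t+1})-\tfrac23\big)^+\mid\mathcal F_t\big]\ge\frac{m_t-a_{l-1}-c^{l-1}\sigma_{l-1}(Q_t)}{40}.$$
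By (5) and $\frac23-\frac1{15}=\frac35$, the quantity inside the expectation is at most $(m_{t+1}-\frac35)^++\sigma_{l-1}(Q_{t+1})/15$. Hence (7) holds with $a=a_{l-1}$ and
$$r_t=\frac{c^{l-1}\sigma_{l-1}(Q_t)}{40}+\frac{\mathbf E[\sigma_{l-1}(Q_{t+1})\mid\mathcal F_t]}{15}.$$

When Round reverses the edges, we apply Lemma 3(c) to $Q_t\setminus S$. The reversed edges leaving this set are again violated by $f^*$, and $x$ counts each of them at both ends. So the same argument proves (7) for $1-m_t$.

By (11), $\mathbf E\,r_t\le c^{l-1}\zeta/10$. Using $c=4k$ and (12),
$$20R\le2kc^{l-1}\zeta=c^l\zeta/2\le c^l\sigma_l(P)+c^{-l}.$$
Lemma 7, applied to $m_t$ and to $1-m_t$, gives both versions of (10). ◀

### 4.5 Increasing the Slack

Call $P$ *balanced* if some threshold $\theta$ gives $\frac1{40}\le m(P)\le\frac{39}{40}$. We show that Greedy handles balanced sets and Core handles the others.

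▶ **Lemma 9.** *If $P$ is balanced and $\sigma_L(P)\le\eta$, then a test of $P$ finds a cheap partition with probability at least $1-1/(4n)$.*

**Proof.** Take a threshold witnessing that $P$ is balanced. Since Lemma 8 treats $m$ and $1-m$ alike, we may assume $\frac1{40}\le m(P)\le\frac12$. Let $\mathcal Q$ be the output of $\mathrm{Refine}_L(P)$, and let $Q$ be a random part. By (10),
$$\mathbf E\,\big(m(Q)-\tfrac23\big)^+\ge\frac1{20}\Big(\frac1{40}-\frac1{1000}-\frac1{100}\Big)\ge\frac1{2000}.$$
For fixed $\mathcal Q$, choose $v\in P$ with probability proportional to its price. The mutual information between the part of $v$ and $[v\in S]$ is at most $H(\mathcal Q)/\mu(P)$. By Pinsker's inequality, it is at least $2\,\mathbf E\,(m(Q)-m(P))^2$. Since $2(z+\frac16)^2\ge z$, we conclude that
$$\mathbf E\,H(\mathcal Q)\ge\mu(P)/2000>\rho^LK\mu(P).$$

The recursion tree of $\mathrm{Refine}_L(P)$ has a fixed shape, and each invocation in it outputs a random ordered partition of $P$. Call an invocation of level $l$ *rich* if the expected entropy of its output exceeds $\rho^lK\mu(P)$. The root is rich, and no invocation of level 0 is. Consider the first rich invocation to finish. Let $l\ge1$ be its level and $\mathcal B$ its output.

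The partition $\mathcal B$ is obtained from $(P)$ by at most $k$ applications of Round at each level $j=l,\dots,L$. Each application uses the output of an invocation of level $j-1$ that finished earlier and hence is not rich. By Lemma 3(a) and additivity,
$$\mathbf E\,\mathrm{cost}(\mathcal B)\le k\psi K\mu(P)\sum_{j\ge l}\rho^{j-1}\le\frac{\rho^l\mu(P)}{20}.$$
Thus $H(\mathcal B)/(10K)-\mathrm{cost}(\mathcal B)$ has expectation greater than $\rho^l\mu(P)/20$. It never exceeds $\mu(P)/10$, so it is positive with probability at least $\rho^L/2$. The test fails with probability at most $\exp(-K-2)\le1/(4n)$. ◀

▶ **Lemma 10.** *If $P$ is not balanced, then $\sigma_L(P)\ge\eta$.*

**Proof.** Since $P$ is not balanced, $f^*$ takes a single value $j$ on a subset of $P$ of price at least $\frac{19}{20}\mu(P)$. Setting $z_v=[f^*(v)<j]$ and $z'_v=[f^*(v)>j]$ shows that the optimum of (4) is at most $x(P)$.

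Suppose that Core chose $\theta$ uniformly from $[\frac1{10},\frac15]$. An edge $(u,v)$ would go backward with probability at most $10\big((z_v-z_u)^++(z'_u-z'_v)^+\big)$. A constraint $(u\ne v)$ inside $Z$ has $1-z_u-z'_u-z_v-z'_v\ge1/5$. Hence the actual output satisfies
$$\mathrm{cost}(X,Z,Y)+\mathrm{val}_0(Z)\le10\,x(P).$$
By Markov's inequality, $\mu(Z)\ge\mu(P)/2$. Since $s_d<-1/10$, we have $\mu(Z)\sigma_0(Z)\ge\mu(Z)/10-\mathrm{val}_0(Z)$. Now (6) and (5) give
$$\sigma_1(P)\ge\frac1{20}-10\psi\,y(P)\ge\frac1{20}-\psi\big(1+\sigma_1(P)\big).$$
As $\psi\le1/100$, we obtain $\sigma_L(P)\ge\sigma_1(P)\ge1/40\ge\eta$. ◀

**Proof of Lemma 6.** Let $P$ be any nonempty set, and let $\mathcal Q$ be the output of $\mathrm{Greedy}(P)$. There are fewer than $2n$ tests, each using fresh randomness. With probability at least $1/2$, every test to which Lemma 9 applies succeeds. In that event, Lemmas 9 and 10 show that every part $Q$ of $\mathcal Q$ has $\sigma_L(Q)\ge\eta$.

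We always have $\mathrm{cost}(\mathcal Q)\le H(\mathcal Q)/(10K)$. Thus (6) gives
$$\mu(P)\,\sigma_{L+1}(P)\ge\mathbf E\sum_{Q\in\mathcal Q}\mu(Q)\,\sigma_L(Q)\ge\frac\eta2\,\mu(P),$$
as required. ◀

## 5 Approximation Algorithm for Min-PA

In this section, we derive the main results from Theorem 5. We adjust the prices so that each variable is abandoned with probability at most $1/2$, and then recurse on the abandoned variables.

**Proof of Theorem 1.** If $\mathrm{opt}=0$, no $(\ne)$-constraint lies inside a strongly connected component, and a topological order of the components satisfies all constraints (see [19]). We detect and solve this case directly. Otherwise, we perform the following *phase*.

We try $\Lambda=1,2,4,\dots$ in turn. For each $\Lambda$, we attempt to collect $T=12K$ solutions of Partial Min-PA. Let $N(v)$ be the number of solutions collected so far for this $\Lambda$ that abandon $v$. To collect the next solution, we choose prices proportional to $2^{N(v)}$ with $\mu(V)=20\Gamma K\Lambda$. We run the algorithm of Theorem 5 up to $4T$ times and keep a solution of value at most $\mu(V)/3$. If none is found, we move on to the next $\Lambda$.

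If $\Lambda\ge\mathrm{opt}$, each run has expected value at most $\mu(V)/4$, so it succeeds with probability at least $1/4$. All $T$ solutions are then collected with probability at least $1-T(3/4)^{4T}\ge3/4$. Hence the final $\Lambda$ satisfies
$$\mathbf E\,\Lambda\le\sum_{i\ge0}2^{i+1}4^{-i}\,\mathrm{opt}=4\,\mathrm{opt}.$$

Each collected solution abandons at most a third of the total price, so it multiplies $\sum_v2^{N(v)}$ by at most $4/3$. At the end, every variable satisfies
$$N(v)\le\log n+T\log(4/3)\le T/2.$$

We choose one of the $T$ solutions uniformly at random. Its value has expectation at most $\frac{80}3\Gamma K\cdot\mathrm{opt}$, and each variable is abandoned with probability at most $1/2$.

The *residual instance* consists of the abandoned variables and the constraints whose two variables lie in the same abandoned part. Each constraint violated by $f^*$ survives with probability at most $1/2$. Therefore the residual instance has expected optimum at most $\mathrm{opt}/2$.

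We solve the residual instance recursively and use the result to order the variables inside each abandoned part. Each settled part receives a single value, and different parts receive disjoint ranges of values in their given order. The violated weight is at most the value of the chosen solution plus the violated weight in the residual instance. Summing over the phases, its expectation is at most
$$\frac{80}3\,\Gamma K\sum_{i\ge0}2^{-i}\,\mathrm{opt}=O(\log n)\cdot\mathrm{opt}.$$

The expected number of variables at least halves in each phase, so the expected running time is polynomial. By Markov's inequality, with probability at least $1/2$, both the running time and the violated weight are within four times their bounds. We cut off each execution at that time limit and return the best result of $n$ independent executions. ◀

**Proof of Corollary 2.** For Feedback Arc Set, we write $(u<v)$ for every edge $(u,v)$. In the subset variant, only cycles through designated edges must be destroyed. There we write $(u<v)$ for the designated edges and $(u\le v)$ for the others.

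In symmetric multicut, no terminal pair may remain in one strongly connected component. We write $(u\le v)$ for every edge, and an undeletable constraint $(s\ne t)$ for every terminal pair.

The vertex versions reduce to the edge versions by splitting each vertex into an edge and making the original edges undeletable. In all cases, a constraint is made undeletable by giving it a weight larger than the approximation ratio times the total weight of the deletable constraints. ◀
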